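# More Data Creates Spurious Local Minima in Group-Sparse Transfer Learning of Word Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Word embeddings for a new domain can be learned from a small sample by combining matrix factorization with a group-sparse penalty toward pre-trained embeddings (Xu, Zhao, Bastani and Bastani 2021). The loss in this objective is unchanged when the embedding is rotated or reflected, but the penalty is not. We ask at which sample sizes this mismatch produces spurious local minima, and we answer the question for Gaussian measurements. Suppose that $s$ of $d$ words change meaning and that the embeddings have dimension $r$. If the sample size satisfies $s(r+\sqrt r\log d)+r^2\lesssim n\lesssim dr$, then every local minimum of the unconstrained objective is close to the target, for every penalty level and for changes of any size. With standard tuning and moderate noise, there is exactly one local minimum. Once $n\gtrsim dr$, a reflected local minimum appears, and it loses the entire benefit of transfer. The usual sample-size condition for a benign matrix sensing landscape is therefore reversed.

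**Key words:** word embeddings, transfer learning, group sparsity, matrix factorization, nonconvex optimization

## 1. Introduction

Organizations that analyze specialized text, such as clinical notes or financial filings, rarely have enough of it to train word embeddings from scratch. They can instead start from public embeddings and correct the few words whose meaning differs in their domain. Xu et al. (2021) formalize this idea. They fit a low-rank factorization $UU^\top$ to the domain-specific (*gold*) data, and they penalize the $\ell_{2,1}$ distance from $U$ to a pre-trained (*proxy*) embedding $U_p$.

However, this objective is nonconvex, and in practice it is minimized by local search. For ordinary matrix sensing, local search is justified by the absence of spurious local minima once the sample size $n$ exceeds a multiple of the number of parameters $dr$. That theory treats all the matrices $UR$, with $R$ orthogonal, as one solution. A transfer penalty distinguishes between them. In particular, the mirror image of the true embedding fits the data perfectly and disagrees with the proxy on many words, and no rotation undoes a reflection. Xu et al. (2021) avoid such points by searching only in a ball around the proxy, whose radius must reflect the unknown size of the domain shift.

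This raises a natural question: *at which sample sizes does the transfer learning objective have spurious local minima when the search is unrestricted?*

Our main result is that the landscape is benign when gold data are scarce. Once $n$ is large enough to learn the $s$ changed words, and as long as $n\le c\,dr$, the tuned objective has exactly one local minimum in all of $\mathbb R^{d\times r}$. For $n\ge C\,dr$, it has a spurious one. Up to constants, the guarantee ends at the point where the gold data alone determine the embedding. Intuitively, a large sample confines good fits to a neighborhood of the orthogonal group, which has two components. A small sample leaves enough freedom to pass between them.

The proof must handle points at which no restricted isometry or restricted convexity property holds, since a small sample can be interpolated far from the truth. There are two difficulties. First, when the error is concentrated on few words, the cost of fitting the data and the pull of the penalty have the same order, and the classical Gaussian comparison bounds end in an exact tie. We break the tie with a conditional form of Gordon's escape theorem. Second, when the error is spread over many words, first-order conditions are not enough. We then count the directions of negative curvature and show that $n\le c\,dr$ measurements cannot block all of them.

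### 1.1 Related Literature

The closest result is Theorem 2 of Xu et al. (2021), which builds on Loh and Wainwright (2015). It controls the local minima inside an $\ell_{2,1}$ ball under an assumed restricted strong convexity condition. Its penalty level must exceed a multiple of the radius and stay below a multiple of the inverse radius, so it does not extend to large balls.

Global landscape results for matrix sensing go back to Bhojanapalli et al. (2016) and Ge et al. (2017). McRae and Zhang (2026) give a sharp version with nuclear-norm regularization. These results require restricted isometry, and hence $n\gtrsim dr$. Dimension counting (Boumal et al. 2016) covers $n\lesssim r^2$ for problems that depend only on $UU^\top$. For single-index models, Montanari and Saeed (2026) show that the landscape trivializes above a constant number of samples per parameter. Our window lies between $r^2$ and $dr$, and it closes as the sample grows.

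For $r=1$, our problem is sparse recovery from quadratic equations with a linear term. Without that term, natural convex relaxations need about $s^2$ samples (Li and Voroninski 2013), while about $s\log(d/s)$ suffice from a good initialization (Soltanolkotabi 2019). Cosse (2023) showed that a linear term helps. His semidefinite program has nearly linear sample complexity for flat signals when the linear term exceeds the quadratic one by a factor of $\sqrt s$. We need no such conditions, although we describe the landscape and do not bound running time. Wang and Kılınç-Karzan (2020) prove exactness of a semidefinite relaxation for minimum-norm solutions of a fixed number of random quadratic equations.

Several of our tools are borrowed. We use Gaussian comparison (Gordon 1988, Thrampoulidis et al. 2015) and adapt the quotient property from compressed sensing (Wojtaszczyk 2010). Montanari and Subag (2023) obtain descent directions for underdetermined random equations from the bulk of a random Hessian. The disconnectedness of the orthogonal group is a familiar obstacle in synchronization (McRae and Boumal 2024). Our final, local step follows the LASSO arguments of Bickel et al. (2009) and Lounici et al. (2011).

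## 2. Problem Formulation

**Notation.** For a matrix $D$, we write $D^i$ for row $i$, $\|D\|$ for the operator norm, $\|D\|_F$ for the Frobenius norm, $\|D\|_{2,1}=\sum_i\|D^i\|$, and $\|D\|_{2,\infty}=\max_i\|D^i\|$. The matrix $D_S$ keeps the rows in $S$ and sets the others to zero. The symbol $\circ$ denotes the entrywise product.

### 2.1 Matrix Sensing

Let $V\in\mathbb R^{d\times r}$ be the gold embedding, with smallest singular value $\sigma>0$. Let $A_1,\dots,A_n$ be independent $d\times d$ matrices with i.i.d. $N(0,1)$ entries. For symmetric $\Theta$, put $\mathcal A(\Theta)_i=\langle A_i,\Theta\rangle/\sqrt n$. The adjoint $\mathcal A^*$ takes values in the symmetric matrices. We observe
$$X=\mathcal A(VV^\top)+\epsilon .$$
In this normalization, $\|\epsilon\|$ is the root-mean-square noise per observation.

### 2.2 Transfer Learning

We are given a proxy embedding $U_p$ that agrees with $V$ outside an unknown set $J$ of at most $s$ rows. Its rows in $J$ are arbitrary. We study
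$$F(U)=\tfrac14\|X-\mathcal A(UU^\top)\|^2+\lambda\|U-U_p\|_{2,1},\qquad U\in\mathbb R^{d\times r},\quad\lambda>0 .$$
Up to a rescaling of $\lambda$, this is the second-stage objective of Xu et al. (2021) without its constraint.

We say that $U$ *moves* word $i$ if $U^i\ne U_p^i$. Write $y=X-\mathcal A(UU^\top)$ and $Y=\mathcal A^*(y)$. The point $U$ is *stationary* if
$$YU=\lambda Z\tag{1}$$
for some $Z$ with $\|Z\|_{2,\infty}\le1$ and $Z^i=(U-U_p)^i/\|(U-U_p)^i\|$ for each moved word. Every local minimum is stationary.

**Remark 1.** Our results hold for all noise vectors simultaneously, so they also cover a proxy estimated from an independent sample. Take $V$ to be the estimated proxy plus the true sparse shift, and include $\mathcal A(\Theta_g^*-VV^\top)$ in $\epsilon$, where $\Theta_g^*$ is the true gold matrix.

## 3. The Landscape of Group-Sparse Transfer Learning

We state our assumptions (§3.1), and then treat scarce gold data (§3.2) and plentiful gold data (§3.3).

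### 3.1 Assumptions

Our first assumption says that no small group of words dominates the embedding.

**Assumption 1.** $\|V_S\|\le\mu\,(|S|/d)^{1/4}\sigma$ for every set $S$ of at least $r$ rows.

This follows from a row-spikiness bound $\|V\|_{2,\infty}\le\mu\sigma/\sqrt d$ of the kind used by Xu et al. (2021). When $V$ has i.i.d. Gaussian entries and $d\gg r$, it holds with high probability for an absolute constant $\mu$. From now on, $c$ and $C$ denote small and large positive constants that depend only on $\mu$ and may change between occurrences.

**Assumption 2.** $1\le r,s\le cd$ and $n\ge C\big(s(r+\sqrt r\log d)+r^2\big)$.

This sample size has the usual group LASSO order $s(r+\log d)$ when $r$ is bounded, and also when $\log^2d\lesssim r\lesssim s$.

### 3.2 Main Result

Theorems 1–3 are stated under Assumptions 1 and 2. Each holds with probability at least $1-Ce^{-cn}$ over $\mathcal A$, simultaneously for all admissible $U_p$, $\epsilon$ and $\lambda$.

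**Theorem 1.** *The bound*
$$\sigma\|U-V\|_F+\|X-\mathcal A(UU^\top)\|\le C\Big(\|\epsilon\|+\frac{\lambda\sqrt s}{\sigma}\Big)\tag{2}$$
*holds (a) for every stationary point of $F$ that moves at most $cd$ words, and (b) if $n\le c\,dr$, for every local minimum of $F$.*

We give the proof in Appendix C. The theorem places no restriction on $\lambda$, on the noise, or on the size of the changes. Without noise, all the local minima in (b) converge to $V$ as $\lambda\to0$, even though there are fewer equations than unknowns.

When $\lambda$ dominates the noise, more is true. Define
$$\lambda_0=\|\mathcal A^*(\epsilon)V\|_{2,\infty}+\sigma\|\epsilon\|\sqrt{(r+\log d)/n}.$$

**Theorem 2.** *Suppose that $n\le c\,dr$, $\|\epsilon\|\le c\sigma^2$ and $C\lambda_0\le\lambda\le c\sigma^3/\sqrt s$. Then $F$ has exactly one local minimum $\widehat U$. It is the global minimum, it moves at most $Cs$ words, and*
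$$\|\widehat U-V\|_F\le C\lambda\sqrt s/\sigma^2,\qquad\|\widehat U-V\|_{2,1}\le C\lambda s/\sigma^2 .$$
*Every other stationary point moves more than $cd$ words.*

We give the proof in Appendix D. If $\epsilon$ is independent of $\mathcal A$, each row of $\mathcal A^*(\epsilon)V$ is conditionally Gaussian with covariance at most $\|\epsilon\|^2V^\top V/n$. Hence $\lambda_0\le C\sigma\|\epsilon\|\sqrt{(r+\log d)/n}$ with probability at least $1-d^{-10}$. Choosing $\lambda$ of this order gives
$$\|\widehat U-V\|_{2,1}\le\frac{Cs\|\epsilon\|}{\sigma}\sqrt{\frac{r+\log d}{n}} .$$
This is the gold-data rate that Xu et al. (2021) obtain for their constrained estimator, with no dependence on a radius.

### 3.3 Reflected Local Minima

The condition $n\le c\,dr$ cannot be improved beyond its constant.

**Theorem 3.** *Suppose that $n\ge C\,dr$, $\|\epsilon\|\le c\sigma^2$ and $C\lambda_0\le\lambda\le c\sigma^3/\sqrt d$. Then $F$ has a local minimum $U$ with $F(U)>F(V)$ and $\det(V^\top U)<0$. It moves at least $cd$ words, and*
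$$\|UU^\top-VV^\top\|_F\ge c\lambda\sqrt d/\sigma .$$

We give the proof in Appendix E. The lower bound concerns $UU^\top$, so changing basis afterward does not repair this solution. With the tuning above, its error is at least of order $\|\epsilon\|\sqrt{dr/n}$, which is the rate obtained by ignoring the proxy.

## 4. Comparing Landscape Guarantees

Table 1 compares these results with earlier guarantees.

| Objective | Search region | Condition | Local minima |
|---|---|---|---|
| Gold only (Ge et al. 2017) | all $U$ | $n\gtrsim dr$ | all accurate, at the gold-only rate |
| Transfer (Xu et al. 2021) | ball around $U_p$ | restricted strong convexity, $\lambda$ tied to the radius | all accurate |
| Transfer (Theorem 2) | all $U$ | Assumption 2 and $n\lesssim dr$ | unique and accurate |
| Transfer (Theorem 3) | all $U$ | $n\gtrsim dr$ | at least one is spurious |

*Table 1. Landscape guarantees, under the noise and tuning conditions of each result.*

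## 5. Managerial Insights

Within our model, an analyst with little domain data does not need to guess how far the embeddings have shifted. There is also a simple check on the output: in the setting of Theorem 2, a stationary point that alters only a small fraction of the vocabulary is the global optimum. As the domain corpus grows, the same objective can acquire a local minimum that alters a large part of the vocabulary. The number of altered words is therefore worth monitoring whenever a model is retrained on more data.

## 6. Conclusions

We have located, up to constants, the sample size at which the group-sparse transfer objective loses its benign landscape. It has the same order, $dr$, at which the gold-only objective gains one. Our constants are not explicit, and we do not know whether the transition is sharp or whether the term $r^2$ in Assumption 2 is needed. Theorems 1 and 2 rely on Gaussian measurements. Theorem 3 uses only restricted isometry, so it also applies, after rescaling, to the word co-occurrence design of Xu et al. (2021).

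## Appendix A. Optimality Conditions

Divide $U,V,U_p$ by $\sigma$, divide $X,\epsilon$ by $\sigma^2$, and divide $\lambda$ by $\sigma^3$. We may then assume that $\sigma=1$, so $\|V\|\le\mu$. Let $\bar V=V(V^\top V)^{-1/2}$ and $P=I-\bar V\bar V^\top$. For $U\neq V$, define
$$H=U-V,\qquad H_\parallel=H-PH,\qquad B=VH^\top+HV^\top,\qquad Q=HH^\top,$$
$$M=B+Q=UU^\top-VV^\top,\qquad h=\|H\|_F+\|Q\|_F,\qquad L(H)=\big\lceil d\|H\|_F^2/\|H\|_{2,1}^2\big\rceil\le d .$$
A matrix with $k$ nonzero rows has $L(H)\ge d/k$. If the rows of $H$ are sorted by decreasing norm and cut into blocks $H^{[0]},H^{[1]},\dots$ of $k$ rows, then
$$\sum_{j\ge1}\|H^{[j]}\|_F\le\|H\|_{2,1}/\sqrt k.\tag{3}$$

Given $\tau\in[0,\infty]$, let $P_1$ project onto the right singular vectors of $H$ with singular value above $\tau$, and let $P_2=I-P_1$. Put
$$H_j=HP_j,\qquad B_j=VH_j^\top+H_jV^\top,\qquad Q_j=H_jH_j^\top .$$
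Then $B=B_1+B_2$, $Q=Q_1+Q_2$ and $\langle Q_1,Q_2\rangle=0$.

For $u\in\mathbb R^n$, let $G_u=\sum_iu_i(A_i+A_i^\top)/\sqrt2$. For a fixed unit vector $u$, this is a Gaussian orthogonal ensemble (GOE) matrix with off-diagonal variance one. If $y\ne0$, then $Y=\gamma G_u$ with $u=y/\|y\|$ and $\gamma=\|y\|/\sqrt{2n}$.

For a matrix $D$ and independent standard Gaussian vectors $g_i$, let
$$N_L(D)=\mathbb E\max_{i\le L}\|D^\top g_i\| .$$
This is a norm. It is an increasing function of $D^\top D$, and it does not increase when $D$ is multiplied on the right by an orthogonal projector. Standard bounds on Gaussian maxima give, for $L'\le L$,
$$c\big(\|D\|_F+\sqrt{\log L}\,\|D\|\big)\le N_L(D)\le\|D\|_F+\sqrt{2\log L}\,\|D\|,\qquad N_L(D)\le N_{L'}(D)+\sqrt{2\log\lceil L/L'\rceil}\,\|D\| .\tag{4}$$

**Lemma 1.** *(a) At a stationary point, for every $\tau$,*
$$\langle y,\mathcal A(Q_2-\tfrac12B_1)\rangle=\|y\|^2-\langle y,\epsilon\rangle+\lambda\langle Z,H+H_2\rangle,\tag{5}$$
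$$\langle Z,H+H_2\rangle\ge\max\{\|H\|_{2,1},\,2\|H_2\|_{2,1}\}-4\sqrt s\|H\|_F.\tag{6}$$
*(b) At a local minimum, let $S$ be a set of moved words outside $J$. Then $Y\circ Z_SZ_S^\top$ has at most $n$ positive eigenvalues. Moreover, the matrix $\big(Y_{ij}\sqrt{\|H^i\|\|H^j\|}\big)_{i,j\in S}$ has at most $n/r$ eigenvalues above $\lambda$.*

*Proof.* (a) By (1), $\lambda\langle Z,H+H_2\rangle=\langle Y,\frac12B+Q+\frac12B_2+Q_2\rangle$. Subtracting $\langle Y,B+Q\rangle=\langle y,\epsilon-y\rangle$ gives (5). A nonzero row $i\notin J$ contributes $\|H^i\|+\|H_2^i\|^2/\|H^i\|\ge\max\{\|H^i\|,2\|H_2^i\|\}$ to the left side of (6). A row in $J$ contributes at least $-2\|H^i\|$, and $\|H_J\|_{2,1}\le\sqrt s\|H\|_F$.

(b) For $D$ supported on the rows in $S$, the second derivative of $F$ in direction $D$ is
$$\tfrac12\|\mathcal A(UD^\top+DU^\top)\|^2-\langle Y,DD^\top\rangle+\lambda\sum_{i\in S}\frac{\|D^i\|^2-\langle D^i,Z^i\rangle^2}{\|H^i\|}\ \ge0 .$$
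The first term vanishes on a subspace of codimension at most $n$. The remaining terms therefore cannot be negative definite on a subspace of dimension greater than $n$. For the first claim, take $D=\operatorname{diag}(a)Z_S$. For the second, let every column of $D$ range over a subspace of $\mathbb R^S$ on which $Y-\lambda\operatorname{diag}(1/\|H^i\|)$ is positive definite. ∎

**Lemma 2.** *Let $L=L(H)\ge L_0$ and $r\le d/L_0$. As $L_0\to\infty$, uniformly in $H$ and $\tau$:*

*(a) $\|H_\parallel\|_F=o(\|H\|_F)$ and $N_L(H_\parallel)=o(N_L(H))$.*

*(b) $\|B\|_F^2\ge(2-o(1))\|H\|_F^2$, and both $\langle B,Q\rangle$ and $\langle B_j,Q_j\rangle$ are $o(\|H\|_F\|Q\|_F)$. In particular, $\|M\|_F\asymp h$ and $\|M\|_F\ge\|H\|_F$.*

*(c) $N_L(V)$, $N_L(H)$ and $N_L(H-V)$ are at most $(1+o(1))N_L(U)$, and $\|U\|_F\asymp\sqrt r+\|H\|_F$.*

*Proof.* Let $S$ index the $\max\{r,\lceil d/\sqrt L\rceil\}$ largest rows of $H$. By Assumption 1, $\|\bar V^\top H_Sv\|\le\mu(|S|/d)^{1/4}\|Hv\|=o(\|Hv\|)$ for all $v$. By (3), $\|H-H_S\|_F\le2L^{-1/4}\|H\|_F$. Together with (4), these bounds give (a). Part (b) follows from $\|B\|_F^2\ge2\|PHV^\top\|_F^2$ and $\langle B_j,Q_j\rangle=2\langle V^\top H_j,H_j^\top H_j\rangle$. For (c), the matrices $PH\pm V$ share the Gram matrix $V^\top V+H^\top PH$, and they differ from $H\pm V$ by $H_\parallel$. ∎

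## Appendix B. Gaussian Estimates

"With high probability" (w.h.p.) means with probability at least $1-Ce^{-cn}$. In this appendix, the constants, including those in Assumption 2, may depend on the parameters of each lemma.

For $t\in\{0,1\}$ and $H,W\in\mathbb R^{d\times r}$ with $PW=0$, define
$$\Xi=tHH^\top+WH^\top+HW^\top,\qquad\rho=\|HW^\top\|_F+\frac{\|H\|_F\|W\|_F}{\sqrt r}+t\|HH^\top\|_F .$$
Let $|H|_L=\|H\|_{2,1}+\sqrt{d/L}\,\|H\|_F$, which is at most $2\|H\|_{2,1}$ when $L=L(H)$. For an absolute constant $C_0$, put
$$\phi(H,D)=\|H\|_{2,1}N_L(D)+|H|_L\big(\eta N_L(D)+C_0\|D\|\big),\qquad\psi=\sqrt{2/n}\;\phi(H,W+tH)+\eta\rho .$$

**Lemma 3 (Deviation and conditional escape).** *Fix $\eta\in(0,1)$. W.h.p., for all $L\le d$ and all $(t,W,H)$,*
$$\big|\|\mathcal A(\Xi)\|-\|\Xi\|_F\big|\le\psi,\tag{7}$$
$$\|\mathcal A(\Xi)\|+\psi\ge\min\big\{\sqrt{a^2+b^2},\ 2a-b\big\},\quad\text{where }a=\|\mathcal A(P\Xi P)\|,\ b=\|\Xi-P\Xi P\|_F.\tag{8}$$

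*Proof.* **Step 1: a linear process.** Fix $L$, and let $g$ be a $d\times2r$ standard Gaussian matrix with rows $g_i$. For a fixed matrix $K_0$ with $2r$ columns, put $\xi_i=\|K_0g_i\|$ and $\nu=N_L(K_0^\top)$. Concentration of $\max_{i\le L}\xi_i$ and independence give $\mathbb P(\xi_1>\nu+z\|K_0\|)\le2e^{-z^2/2}/L$ for $z\ge2$. Hence
$$\mathbb E\sum_i(\xi_i-\nu-2\|K_0\|)_+^2\le C\|K_0\|^2d/L .$$
Also $\langle g,HK_0\rangle\le\sum_i\xi_i\|H^i\|$. By the Markov and Cauchy–Schwarz inequalities, the quantity
$$f(K_0)=\sup_{\|HK_0\|_F\le2}\Big[\langle g,HK_0\rangle-\nu\|H\|_{2,1}-\tfrac12C_0\|K_0\|\,|H|_L\Big]$$
vanishes with probability at least $1/2$. It is 2-Lipschitz in $g$, so $\mathbb P(f(K_0)>z)\le e^{-z^2/8}$.

Now consider pairs $(H,K)$ with $K\in\mathbb R^{r\times2r}$, $\|HK\|_F\le1$ and $\|H\|_F\|K\|_F\le\sqrt r$. Rescaling the two factors inversely, assume that $\|K\|_F=1$. By Lemma 8(b), a fixed net of size $\exp(Cr^2/\delta^2)$ contains a $K_0$ with $\|K-K_0\|\le\delta/\sqrt r$. Bound $\langle g,HK_0\rangle$ using $f(K_0)$, and bound $\langle g,H(K-K_0)\rangle$ using $f(I_{2r})$. Since $\|K\|\ge r^{-1/2}$, (4) shows that $N_L((K-K_0)^\top)$ and $\|K-K_0\|N_L(I_{2r})$ are at most $C\delta N_L(K^\top)$. Taking $\delta$ to be a small multiple of $\eta$ gives
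$$\mathbb E\sup_{H,K}\big[\langle g,HK\rangle-\phi(H,K^\top)\big]\le\mathbb E\max_{K_0}f(K_0)+\mathbb Ef(I_{2r})\le Cr/\eta.\tag{9}$$

**Step 2: the quadratic process.** Let $\Gamma$ be standard Gaussian in the space of symmetric matrices. We claim that w.h.p., for all $L$ and $(t,W,H)$,
$$|\langle\Gamma,\Xi\rangle|/\sqrt n\le\psi-\eta\rho/2.\tag{10}$$
The case $t=0$ follows by applying the case $t=1$ to $(W/z,zH)$ and letting $z\to0$. So let $t=1$ and, by homogeneity, $\rho=1$. Then $\|\Xi\|_F\le2$.

Put $D=W+H$ and $K=\big[(H^\top PH)^{1/2},\ D^\top\bar V\big]$. Then $KK^\top=D^\top D$. Consequently $\phi(H,K^\top)=\phi(H,D)$, and $(H,K)$ satisfies the constraints of Step 1. The blocks of $\Xi$ are
$$P\Xi P=PHH^\top P,\qquad P\Xi\bar V=PHD^\top\bar V,\qquad\Psi=\bar V^\top\Xi\bar V .$$
The first block equals $(E^\top E)^{1/2}$ for $E=(H^\top PH)^{1/2}H^\top P$. For two choices of $(W,H)$, Lemma 8(c) therefore gives
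$$\|\Xi-\Xi'\|_F^2\le2\|HK-H'K'\|_F^2+\|\Psi-\Psi'\|_F^2 .$$
By Lemma 8(a), we may compare $\langle\Gamma,\Xi\rangle$ with $\sqrt2\langle g,HK\rangle+\langle g',\Psi\rangle$, where $g'$ is an independent $r\times r$ standard Gaussian matrix. With (9), this yields $\mathbb E\sup[\langle\Gamma,\Xi\rangle-\sqrt2\phi(H,D)]\le Cr/\eta$. The supremum is 2-Lipschitz in $\Gamma$, and $n\ge C(r^2+\log d)$. Concentration and a union bound over $L$ and the sign prove (10).

**Step 3: comparison.** Now let $g\in\mathbb R^n$ be standard Gaussian. W.h.p., $\big|\|g\|/\sqrt n-1\big|\le\eta/4$. Since $\|\Xi\|_F\le2\rho$, Lemma 7 and (10) give (7).

For (8), split the symmetric matrices into $E_2=\{\Theta:\Theta=P\Theta P\}$ and its orthogonal complement $E_1$, and write $\Xi=\Xi_1+\Xi_2$ accordingly. Condition on the restriction of $\mathcal A$ to $E_2$, which fixes $v=\mathcal A(\Xi_2)$. By Lemma 7 on $E_1$, it suffices to prove (8) w.h.p. with $\|\mathcal A(\Xi)\|$ replaced by
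$$\|v+bg/\sqrt n\|+\langle\Gamma_1,\Xi_1\rangle/\sqrt n,\tag{11}$$
where $\Gamma_1$ is standard Gaussian on $E_1$.

Let $z=|\langle v,g\rangle|/\|g\|\in[0,a]$. Then $z=|\langle\Gamma_2,\Xi_2\rangle|/\sqrt n$, where $\Gamma_2$ is the projection of $\sqrt n\,\mathcal A^*(g/\|g\|)$ onto $E_2$. Unconditionally, both $\Gamma_1+\Gamma_2$ and $\Gamma_1-\Gamma_2$ have the law of $\Gamma$. Applying (10) to both gives
$$z+|\langle\Gamma_1,\Xi_1\rangle|/\sqrt n\le\psi-\eta\rho/2 .$$
Thus (11) is at least $\sqrt{a^2-2bz+b^2}+z-\psi$. This expression is concave in $z$, and its values at $z=0$ and $z=a$ give (8). ∎

Let $\Sigma_k$ be the set of sums of a vector in the column space of $V$ and a vector with at most $k$ nonzero entries.

**Lemma 4.** *For $\eta\in(0,1)$, there is a $\beta>0$ such that w.h.p., for all unit $u$, all $D$ with columns in $\Sigma_{\beta d}$, and all $D'$,*
$$\|G_u(D+D')\|_F\ge(1-\eta)\sqrt d\,\|D\|_F-4\sqrt d\,\|D'\|_F-C\sqrt n\,\|D+D'\| .$$

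*Proof.* Call a symmetric matrix $G$ *good* if $\|G\|\le3\sqrt d$ and $\|Gv\|\ge(1-\eta/2)\sqrt d\|v\|$ on $\Sigma_{\beta d}$. For a GOE matrix and a unit vector $v$, we have $Gv\sim N(0,I+vv^\top)$. If $r\le\beta d$, the unit vectors of $\Sigma_{\beta d}$ have an $\eta/12$-net of size $\exp(C\beta d\log(1/(\beta\eta)))$. So, for small $\beta$, a GOE matrix is good with probability at least $1/2$.

By Gaussian concentration, w.h.p. each $G_u$ with $u$ in an $\eta/12$-net of the sphere is within Frobenius distance $C\sqrt n$ of a good matrix. Any unit $u$ is a sum $u_0+\sum_{j\ge1}a_ju_j$ of net points with $|a_j|\le(\eta/12)^j$. Summing gives $G_u=G'+G''$, where $\|G'\|\le4\sqrt d$, $\|G'v\|\ge(1-\eta)\sqrt d\|v\|$ on $\Sigma_{\beta d}$, and $\|G''\|_F\le C\sqrt n$. ∎

The leading constant in the next lemma matches the one in Lemma 3.

**Lemma 5 (Quotient property).** *For $\eta\in(0,1)$, there is an $L_0$ such that w.h.p., for all unit $u$ and all $H$ with $L=L(H)\ge L_0$,*
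$$\|G_uU\|_{2,\infty}\ge(1-\eta)N_L(U)-\eta\sqrt n\,h/\|H\|_{2,1}.$$

*Proof.* It suffices to prove the claim with an absolute multiple of $\eta$ in place of $\eta$. Here $o(1)$ refers to $L_0\to\infty$, with $r\le d/L_0$. Let $m=d/L$ and $\chi=\|U^\top U\|_F/\|U\|_F$. We have $\|U^\top U\|_F\le2\mu^2\sqrt r+2\|Q\|_F$ and $\|H\|_{2,1}^2\le2m\|H\|_F^2$. By Lemma 2(c),
$$\sqrt n\,h/\|H\|_{2,1}\ge c\chi\sqrt{n/m}.\tag{12}$$

**Case 1:** $\sqrt{2\log L}\,\|U\|\le\eta\|U\|_F$. Then $N_L(U)\le(1+\eta)\|U\|_F$. Let $P_0$ project onto the right singular vectors of $U$ with singular value at most $z=L^{-1/4}\|U\|_F\sqrt{d/n}$. Then
$$\|U-UP_0\|_F\le\chi\|U\|_F/z=L^{-1/4}\chi\sqrt{n/m}.$$
By (3), the rows of $H$ beyond the largest $\lfloor\beta d\rfloor$ have Frobenius norm $o(\|U\|_F)$. Lemma 4 gives
$$\|G_uU\|_{2,\infty}\ge\|G_uUP_0\|_F/\sqrt d\ge(1-\eta-o(1))\|U\|_F-L^{-1/4}\chi\sqrt{n/m},$$
and (12) completes this case.

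**Case 2:** otherwise, $\chi\ge\eta^2\|U\|_F/(2\log L)$. By (4) and (12), the claimed lower bound is negative unless $n\le m\log^4L$, so assume this inequality. Put
$$k_1=\lceil m\log^4L\rceil,\qquad p=\lceil\log^2L\rceil,\qquad k=\lceil mL^\alpha\rceil .$$
By (4), we can choose $\alpha=\alpha(\eta)\in(0,1/2)$ so that $N_{\lfloor d/k\rfloor}\ge(1-\eta)N_L$. Note that $r\le n\le k_1\le k$. Let $\|D\|_{(k)}$ be the average of the $k$ largest row norms of $D$. This is a norm, and it is at most $\|D\|_F/\sqrt k$.

There are at most $(eL)^{2k}$ pairs of sets of sizes $k$ and $k_1$. A net argument therefore gives, with probability at least $1-e^{-k}$, the bound $\|(G_uv)_S\|\le C\sqrt{k\log L}\,\|u\|\|v\|$ for all $u$, all $|S|=k$ and all $v\in\Sigma_{k_1}$. Hence
$$\|G_uD\|_{(k)}\le C\sqrt{\log L}\,\|u\|\|D\|_F\quad\text{whenever $D$ has columns in }\Sigma_{k_1}.\tag{13}$$

Next, fix a unit $u$ and $D\in\mathbb R^{d\times p}$ with $\|D\|_F=1$. Write $D=OD_0$, where $O$ has $p$ orthonormal columns. The matrix $G_uO$ has the law of $g+O(G-O^\top g)$, where $g$ is standard Gaussian and $G$ is an independent $p\times p$ GOE matrix. Splitting the rows into $k$ groups gives
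$$\mathbb E\|G_uD\|_{(k)}\ge N_{\lfloor d/k\rfloor}(D)-C\sqrt{p/k}.$$
A downward deviation of $1/\log L$ has probability at most $\exp(-ck/\log^2L)$.

Restrict $D$ to sums of a matrix with columns in the column space of $V$ and a matrix with at most $k_1$ nonzero rows. For each support, take a $(1/\log L)$-net of the pairs $(u,D)$. The total number of net points has logarithm at most $Ck_1p\log L=o(k/\log^2L)$. By (4) and (13), the approximation errors are $o(1)$. Thus, with probability at least $1-2e^{-n}$, all unit $u$ and all such $D$ satisfy
$$\|G_uD\|_{(k)}\ge(1-2\eta)N_L(D).\tag{14}$$
A union bound makes (13) and (14) hold for all relevant $L\le d$.

Finally, let $\Omega\in\mathbb R^{r\times p}$ have i.i.d. $N(0,1/p)$ entries. Cut $H$ into blocks of $k_1$ rows, and put $U'=V+H^{[0]}$. Apply (14) to $U'\Omega$ and (13) to each $H^{[j]}\Omega$ with $j\ge1$, and average over $\Omega$. By (3), $\sum_{j\ge1}\|H^{[j]}\|_F\le C\|U\|_F/\log^2L$. By Jensen's inequality, $\mathbb E_\Omega N_L(U'\Omega)\ge(1-o(1))N_L(U')$. Therefore
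$$\mathbb E_\Omega\|G_uU\Omega\|_{(k)}\ge(1-3\eta)N_L(U).$$
On the other hand, for $\omega\sim N(0,I_p/p)$, the left side is at most
$$\|G_uU\|_{2,\infty}\Big(1+\eta+\frac dk\,\mathbb E(\|\omega\|-1-\eta)_+\Big)\le(1+2\eta)\|G_uU\|_{2,\infty},$$
because $Le^{-\eta^2p/2}\to0$. ∎

**Lemma 6 (Many positive eigenvalues).** *Fix $\vartheta>0$ and $r_0\ge1$, and let $n\le cd^2$. W.h.p., for all unit $u$:*

*(a) If $Z\in\mathbb R^{d\times r_0}$ has $\|Z\|_{2,\infty}\le1$ and $\|Z\|_F^2\ge\vartheta d$, then $G_u\circ ZZ^\top$ has at least $cd$ positive eigenvalues.*

*(b) If $t\in[0,1]^d$ has $\|t\|^2\ge\vartheta d$ and $T=\operatorname{diag}(t)$, then $T^{1/2}G_uT^{1/2}$ has at least $cd$ eigenvalues above $1.1\|t\|$.*

*Proof.* Let $E$ be the matrix and $z$ the threshold in either part, and put $f=\operatorname{tr}(E-zI)_+$. First fix $u$ and $Z$ or $t$. By Schur's inequality for entrywise products, $\|E\|\le\|G_u\|$. Thus $\|E\|\le3\sqrt d$, apart from an event that contributes $o(1)$ to the moments below. Also, $E$ and $-E$ have the same law.

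In (a), $\mathbb E\|E\|_F^2\ge\|ZZ^\top\|_F^2\ge\vartheta^2d^2/r_0$ and $\|E\|_F^2\le\|E\|\operatorname{tr}|E|$. Hence $\mathbb Ef\ge cd^{3/2}$.

In (b), let $p_j=\sum_it_i^j$, so that $p_1\ge p_2\ge\vartheta d$. All terms in Wick's formula are nonnegative. Keeping the two noncrossing pairings gives
$$\mathbb E\operatorname{tr}(TE^4)\ge p_3p_1^2+p_2^2p_1\ge2p_2^2p_1 .$$
On the other hand, $\operatorname{tr}(TE^4)\le z^4p_1+Cd^{3/2}\operatorname{tr}(|E|-zI)_+$ and $z^4<1.5p_2^2$. Again $\mathbb Ef\ge cd^{3/2}$.

The function $f$ is $\sqrt d$-Lipschitz in $E$ for the Frobenius norm, so $f\ge\mathbb Ef/2$ except with probability $e^{-cd^2}$. W.h.p., $\sup_u\|G_u\|_F\le Cd$. Changing $u$ and each row of $Z$ (or each $\sqrt{t_i}$) by $\delta$ then changes $f$ by at most $C\delta d^{3/2}$. A net of size $\exp(C(n+dr_0))$ therefore gives $f\ge cd^{3/2}$ uniformly. The number of eigenvalues above $z$ is at least $f^2/\|E\|_F^2\ge cd$. ∎

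## Appendix C. Error Bound for All Local Minima

We treat concentrated errors and spread errors separately.

**Proposition 1.** *There is a constant $L_0$ such that w.h.p. every stationary point with $L(H)\ge L_0$ satisfies (2).*

*Proof.* For $\eta>0$, let $L_0(\eta)\ge1/\eta$ be given by Lemma 5. Consider the event on which Lemmas 3 and 5 hold and $\|\mathcal A(\bar V\Psi\bar V^\top)\|\le2\|\Psi\|_F$ for all symmetric $\Psi$. It has high probability, since $n\ge Cr^2$.

We prove the following deterministic claim for some $\eta=\eta(\mu)$. On this event, if $r\le d/L_0(\eta)$ and $s(r+\sqrt r\log d)\le\eta n$, then every stationary point with $L=L(H)\ge L_0(\eta)$ satisfies
$$\eta(\|y\|+\|H\|_F)\le\|\epsilon\|+\lambda\sqrt s .$$
If the claim fails for every $\eta$, there is a sequence of counterexamples with $\eta\to0$ and $\mu$ fixed. Asymptotic notation refers to this sequence, and we pass to subsequences freely. Put
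$$N=N_L(U),\qquad w=\sqrt{2/n}\,N\|H\|_{2,1},\qquad w_j=\sqrt{2/n}\,N\|H_j\|_{2,1}\le w,\qquad x=\|y\|+w .$$
For $\Xi=M$, (4) gives $\psi=w+o(w+h)$. Since $y=\epsilon-\mathcal A(M)$, inequality (7) and Lemma 2(b) give
$$\|B\|_F^2+\|Q\|_F^2\le(1+o(1))x^2,\qquad h=O(x),\qquad\|\epsilon\|+\lambda\sqrt s=o(x).\tag{15}$$
Apply (7) to $(t,W,H)=(1,-VP_j,H_j)$. Since $N_L((H-V)P_j)\le(1+o(1))N$, we obtain, for every $\tau$,
$$\|\mathcal A(Q_j-B_j)\|\le\|Q_j-B_j\|_F+w_j+o(x).\tag{16}$$

**Step 1: stationarity.** We show that $y\ne0$ and that, with $u=y/\|y\|$, for every $\tau$,
$$\langle u,\mathcal A(Q_2-\tfrac12B_1)\rangle\ge\|y\|+\max\{w/2,w_2\}-o(x).\tag{17}$$
Suppose first that $\sqrt s\|H\|_F=o(\|H\|_{2,1})$. Then a word outside $J$ is moved, so $y\ne0$ by (1). Equation (1) and Lemma 5 give $\lambda\|H\|_{2,1}/\|y\|\ge w/2-o(x)$. Now (5) and (6) give (17).

Otherwise $\|H\|_{2,1}=O(\sqrt s\|H\|_F)$. Use (4), $\|H\|_F^2\le\sqrt r\|Q\|_F$ and $\|H\|\|H\|_F\le r^{1/4}\|Q\|_F$ to obtain
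$$w=O\Big(h\sqrt{s(r+\sqrt r\log d)/n}\Big)=o(x).$$
Hence $\|y\|\sim x$. By (6) and (15), $\lambda\langle Z,H+H_2\rangle/\|y\|\ge-o(x)$, so (17) holds again.

Taking $\tau=\infty$ and $\tau=0$ in (17) gives
$$\langle u,\mathcal A(Q)\rangle\ge x-o(x),\qquad-\langle u,\mathcal A(B)\rangle\ge x-o(x).\tag{18}$$

**Step 2: the linear part is not negligible.** Let $\tau\to\infty$ at any rate. Then $\|B_1\|_F\le2\mu\|Q\|_F/\tau=o(x)$ and $N_L(VP_1)\le\mu N_L(H)/\tau=o(N)$. Applying (7) to $(0,VP_1,H)$ gives $\|\mathcal A(B_1)\|=o(x)$. By (17) and (18),
$$\langle u,\mathcal A(Q_2-B_2)\rangle\ge w_2+x-o(x).$$
With (16) and Lemma 2(b), this implies
$$\|Q_2\|_F^2+\|B\|_F^2\ge(1-o(1))x^2.\tag{19}$$
Comparison with (15) shows that $\|Q_1\|_F=o(x)$. The left side of (19) is at most $(\tau^2+4\mu^2)\|H\|_F^2$, and $\tau$ may grow arbitrarily slowly. Hence $x=O(\|H\|_F)$, and so $\|B\|_F\asymp x$.

Choosing $\tau$ to grow slowly enough, we also get
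$$\|H_\parallel H^\top\|_F\le\|Q_1\|_F+\tau\|H_\parallel\|_F=o(x).$$
Now $Q-PQP=H_\parallel H^\top+HH_\parallel^\top-H_\parallel H_\parallel^\top$. For the first two terms, apply (7) to $(0,H_\parallel,H)$ and use Lemma 2(a). The last term has the form $\bar V\Psi\bar V^\top$, with norm at most $\|H_\parallel H^\top\|_F$. We conclude that
$$\|Q-PQP\|_F+\|\mathcal A(Q-PQP)\|=o(x).\tag{20}$$

**Step 3: the quadratic part is not negligible.** Suppose that $\|Q\|_F=o(x)$. Let $\tau\to0$ so slowly that $\|H_1\|_F\le\|Q\|_F/\tau=o(x)$. Since $N_L(H_2)\le\tau N_L(V)=o(N)$, applying (7) to $(1,0,H_2)$ gives $\|\mathcal A(Q_2)\|=o(x)$. Then (17) and (18) yield
$$\langle u,\mathcal A(Q_1-B_1)\rangle\ge2x-o(x).$$
But (16) bounds the left side by $w+o(x)\le x+o(x)$. This is impossible, so $\|Q\|_F\asymp x$.

**Step 4: conditional escape.** By (15) and Steps 2 and 3, we may assume that $\|B\|_F/x\to q\in(0,1)$. Apply (8) to $\Xi=M$, for which $PMP=PQP$. By (18) and (20), $a\ge x-o(x)$ and $b=qx+o(x)$. The left side of (8) is $x+o(x)$. Therefore
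$$1\ge\min\{\sqrt{1+q^2},\,2-q\},$$
which is a contradiction. ∎

**Proposition 2.** *Fix $\theta>0$, and let the constants depend on $\theta$. If $n\le c\,dr$, then w.h.p. every local minimum $U\ne V$ with $\|H\|_{2,1}\ge\sqrt{\theta d}\,\|H\|_F$ satisfies $\|y\|+\|H\|_F\le\|\epsilon\|$.*

*Proof.* We choose a small $\zeta$, then a large $r_0$, and finally the upper bounds on $n/(dr)$ and $s/d$. The constants in the displays below do not depend on $\zeta$ or $r_0$.

The matrix $H$ has at least $\theta d$ nonzero rows. So at least $\theta d/2$ words outside $J$ are moved, and $y\ne0$. If $r\le r_0$, Lemma 6(a) contradicts Lemma 1(b). Assume from now on that $r>r_0$.

**Step 1: lower bounds on $\lambda$.** Let
$$S=\{i\notin J:0<\|H^i\|\le\|H\|_F/\sqrt{\zeta d}\}.$$
At most $2\zeta d$ nonzero rows lie outside $S$. Hence
$$\|H-H_S\|_{2,1}\le\sqrt{2\zeta/\theta}\,\|H\|_{2,1},\qquad\|H_S\|_F\ge\tfrac12\sqrt\theta\,\|H\|_F.\tag{21}$$
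Apply Lemma 6(b) with $t_i=\sqrt{\zeta d}\,\|H_S^i\|/\|H\|_F$. Since $n/r$ is a small multiple of $d$, Lemma 1(b) forces
$$\lambda\ge1.1\,\gamma\|H_S\|_F.\tag{22}$$
Let $P_0$ project onto the $\lceil r/2\rceil$ smallest right singular directions of $H$, so that $\|UP_0\|\le\mu+2\|H\|_F/\sqrt r$. By (1) and Lemma 4 with $\eta=1/2$,
$$\lambda\ge\gamma\|G_uUP_0\|_F/\sqrt d\ge\gamma\big(c\sqrt r-C\|H\|_F\big).$$
Together with (21) and (22), this gives $\lambda\ge c\gamma(\sqrt r+\|H\|_F)$. With $\Lambda=\lambda\|H\|_{2,1}$, we obtain
$$\gamma\sqrt d\,\|H\|_F(\sqrt r+\|H\|_F)\le C\Lambda,\qquad\|y\|\|H\|_F\le C\sqrt{n/(dr)}\,\Lambda.\tag{23}$$

**Step 2: the left side of (5).** Take $\tau=1/\zeta\ge\mu$, and use (7) with $L=1$ and $\eta=\zeta$. Consider either $\Xi=EE^\top$ with $D=E$, or $\Xi=DE^\top+ED^\top$ with $PD=0$. Suppose that $\|E\|_F\le\|H\|_F$, $\|D\|\le\tau$ and $\|D\|_F\le\mu\sqrt r+\|H\|_F$. Then $\rho\le2\tau\|H\|_F$, and (23) gives
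$$|\langle Y,\Xi\rangle|\le2\gamma\|E\|_{2,1}\|D\|_F+C\Big(\zeta+\frac\tau{\sqrt r}+\tau\sqrt{\frac n{dr}}\Big)\Lambda\le2\gamma\|E\|_{2,1}\|D\|_F+C\zeta\Lambda.\tag{24}$$
Since $\|VP_1\|_F\le\mu\|H\|_F/\tau$, it follows that $|\langle Y,B_1\rangle|\le C\zeta\Lambda$.

Write $H_2=H'+H''$, where $H'=(H_2)_S$. We have $\langle YH_2,H''\rangle=\langle YH,H''\rangle$, so (1) gives
$$\langle Y,Q_2\rangle=\langle Y,H'H'^\top\rangle-\langle Y,H''H''^\top\rangle+2\lambda\langle Z,H''\rangle-2\langle YV,H''\rangle .$$
By (21), (23) and (24), the last three terms are at most $C\sqrt\zeta\Lambda$ in absolute value. By (22) and (24), the first is at most $\frac2{1.1}\lambda\|H_2\|_{2,1}+C\zeta\Lambda$.

**Step 3: conclusion.** Substitute these bounds in (5) and (6), using $s\le\zeta d$:
$$\|y\|^2+\lambda\max\{\|H\|_{2,1},2\|H_2\|_{2,1}\}\le\|y\|\|\epsilon\|+\tfrac2{1.1}\lambda\|H_2\|_{2,1}+C\sqrt\zeta\Lambda .$$
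For small $\zeta$, this implies $\|y\|^2+\Lambda/20\le\|y\|\|\epsilon\|$. By (23), $\Lambda/20\ge\|y\|\|H\|_F$. Dividing by $\|y\|$ completes the proof. ∎

*Proof of Theorem 1.* The case $U=V$ is immediate. In (a), $H$ has at most $cd+s$ nonzero rows, so $L(H)\ge L_0$ and Proposition 1 applies. In (b), either $L(H)\ge L_0$, or Proposition 2 applies with $\theta=1/L_0$. ∎

## Appendix D. Uniqueness

*Proof of Theorem 2.* Let $\kappa=\sqrt{(r+\log d)/n}$, and let $e$ be the right side of (2). The hypotheses allow us to make $e$ and $\kappa e/\lambda$ smaller than any given constant. Let $U$ be any stationary point that satisfies (2), so that $\|y\|,\|H\|_F,\|\epsilon\|\le e$.

**Step 1: error bound.** Inequality (7), with a small fixed $\eta$, gives for every $D$
$$\|\mathcal A(DD^\top)\|\le2\|D\|_F^2+C\kappa\|D\|_{2,1}\|D\|_F.\tag{25}$$
We also have $\|H\|_F\le2\|\mathcal A(M)\|+C\kappa\|H\|_{2,1}$. When $L(H)\ge L_0$, this follows from (7) and Lemma 2(b). Otherwise $\kappa\|H\|_{2,1}\ge\|H\|_F$, because $n\le c\,dr$. Multiplying by $\|H\|_F\le e$ and rearranging gives
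$$\tfrac14\|H\|_F^2\le\|\mathcal A(M)\|^2+\tfrac12\lambda\|H\|_{2,1}.$$
Taking the inner product of (1) with $2H$ and using (25), we get
$$\|\mathcal A(M)\|^2+2\lambda\langle Z,H\rangle=\langle\epsilon,\mathcal A(B)\rangle+\langle\epsilon+y,\mathcal A(Q)\rangle\le\lambda\|H\|_{2,1}+4e\|H\|_F^2 .$$
Since $\langle Z,H\rangle\ge\|H\|_{2,1}-2\sqrt s\|H\|_F$, the last two displays imply
$$\tfrac18\|H\|_F^2+\tfrac12\lambda\|H\|_{2,1}\le4\lambda\sqrt s\|H\|_F .$$
Hence $\|H\|_F\le32\lambda\sqrt s$ and $\|H\|_{2,1}\le8\sqrt s\|H\|_F$.

**Step 2: sparsity.** Fix a constant $K\ge8$, and strengthen Assumption 2 accordingly. Let $D,D'$ lie in the cone $\|\cdot\|_{2,1}\le K\sqrt s\|\cdot\|_F$. By (7), Lemma 2(b) and polarization of (25),
$$\|D\|_F\le\|\mathcal A(VD^\top+DV^\top)\|\le3\mu\|D\|_F,\qquad\|\mathcal A(DD'^\top+D'D^\top)\|\le C\|D\|_F\|D'\|_F,\tag{26}$$
where $C$ does not depend on $K$. Let $S$ be a set of $k\le K^2s$ moved words. We have
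$$YU=\mathcal A^*(\epsilon)V-\mathcal A^*(\mathcal A(M))V+YH .$$
Taking the inner product with $Z_S$ and using (26) gives
$$\lambda k\le\lambda_0k+C\|H\|_F\sqrt k .$$
Thus $k\le C_1s$, where $C_1$ does not depend on $K$. If $K^2\ge2C_1+1$, it follows that $U$ moves at most $C_1s$ words.

**Step 3: uniqueness.** Suppose that $U\ne U'$ are stationary and both satisfy (2). Put $D=U'-U$ and $U_t=U+tD$ for $t\in[0,1]$. Both $D$ and $U_t-V$ have at most $K^2s$ nonzero rows, and $\|U_t-V\|_F\le e$. By (26), the residual at $U_t$ has norm at most $Ce$. The second derivative of the loss along the segment is therefore at least
$$\big(\tfrac12(1-Ce)^2-Ce\big)\|D\|_F^2>0 .$$
So $F$ is strictly convex on the segment, which contradicts stationarity at both endpoints.

Finally, $F$ is coercive and therefore has a global minimum. By Theorem 1, every local minimum and every stationary point that moves at most $cd$ words satisfies (2). All of these points coincide. ∎

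## Appendix E. Reflected Local Minima

*Proof of Theorem 3.* We work on the event of Lemma 8(d). Consider
$$\mathcal R=\{U:\|M\|_F\le\tfrac12,\ \det(V^\top U)<0\}.$$
If $\|M\|_F\le1/2$, then $\bar V^\top UU^\top\bar V\succeq I/2$, so $V^\top U$ is nonsingular. Hence $\mathcal R$ is compact, and its points with $\|M\|_F<1/2$ are interior points.

Every $U\in\mathcal R$ has $\|H\|\ge1$, since otherwise $V^\top(V+tH)$ would be nonsingular for all $t\in[0,1]$. By Lemma 2(b), $L(H)$ is then below a constant $1/\theta$, so $\|H\|_{2,1}\ge\sqrt{\theta d}\,\|H\|_F$. For $s\le\theta d/16$, it follows that $U$ moves at least $\theta d/2$ words and that
$$\|U-U_p\|_{2,1}-\|V-U_p\|_{2,1}\ge\|H\|_{2,1}-2\sqrt s\|H\|_F\ge\tfrac12\sqrt{\theta d}.$$
Therefore, on $\mathcal R$,
$$F(U)-F(V)\ge\tfrac14\|\mathcal A(M)\|^2-\tfrac12\langle\epsilon,\mathcal A(M)\rangle+\tfrac12\lambda\sqrt{\theta d}.\tag{27}$$
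When $\|M\|_F=1/2$ and $\|\epsilon\|\le1/16$, the right side is at least $1/128$.

Let $v$ be a unit vector with $\|Vv\|=1$. The reflection $U_0=V(I-2vv^\top)$ lies in $\mathcal R$, and $F(U_0)-F(V)\le2\lambda\sqrt d<1/128$. A minimizer $U$ of $F$ over $\mathcal R$ is thus an interior point, and hence a local minimum of $F$.

By Lemma 8(e), there is an orthogonal $R$ such that $D=UR-V$ satisfies $\|D\|_F\le2\|M\|_F\le1$. Since $M=VD^\top+DV^\top+DD^\top$,
$$\langle\epsilon,\mathcal A(M)\rangle\le2\lambda_0\sqrt d+8\|\epsilon\|\|M\|_F^2 .$$
Substituting in (27) gives $F(U)>F(V)$.

Lemma 8(d) also implies $\|\mathcal A^*(z)E\|_F\le2\|z\|\|E\|$ for all $z\in\mathbb R^n$ and $E\in\mathbb R^{d\times r}$. By (1),
$$\lambda\sqrt{\theta d/2}\le\|YUR\|_F\le\|\mathcal A^*(\epsilon)V\|_F+\|\mathcal A^*(\epsilon)D\|_F+\|\mathcal A^*(\mathcal A(M))U\|_F\le\lambda_0\sqrt d+C\|M\|_F .$$
Since $\lambda\ge C\lambda_0$, we conclude that $\|M\|_F\ge c\lambda\sqrt d$. ∎

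## Appendix F. Useful Lemmas

**Lemma 7.** *Let $A$ be an $n\times p$ standard Gaussian matrix, and let $g\in\mathbb R^n$ and $g'\in\mathbb R^p$ be independent standard Gaussian vectors. For any countable deterministic family $(x_j,v_j,t_j)$,*
$$\mathbb P\big(\exists j:\|Ax_j+v_j\|<t_j\big)\le2\,\mathbb P\big(\exists j:\big\|\|x_j\|g+v_j\big\|+\langle g',x_j\rangle<t_j\big).$$
*The same bound holds when both strict inequalities are reversed.*

*Proof.* The first statement is the comparison inequality of Gordon (1988), in the form given by Thrampoulidis et al. (2015). This direction requires no convexity. The second is Slepian's inequality for the same pair of processes. ∎

The families to which we apply Lemma 7 depend continuously on $(W,H)$, so countable dense subfamilies suffice.

**Lemma 8.** *The following statements hold with absolute constants.*

*(a) If separable Gaussian processes $\xi,\xi'$ have the same mean function and $\mathbb E(\xi_i-\xi_j)^2\le\mathbb E(\xi_i'-\xi_j')^2$ for all $i,j$, then $\mathbb E\sup\xi\le\mathbb E\sup\xi'$.*

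*(b) The Frobenius unit ball of $\mathbb R^{r\times2r}$ can be covered by $\exp(Cr/z^2)$ operator-norm balls of radius $z$.*

*(c) $\|(E^\top E)^{1/2}-(E'^\top E')^{1/2}\|_F\le\sqrt2\,\|E-E'\|_F$ for matrices of the same size.*

*(d) If $n\ge C\,dr$, then w.h.p. $\frac12\|\Theta\|_F\le\|\mathcal A(\Theta)\|\le2\|\Theta\|_F$ for all symmetric $\Theta$ of rank at most $2r$.*

*(e) $\min_{R^\top R=I}\|UR-V\|_F\le2\|UU^\top-VV^\top\|_F/\sigma$.*

*Proof.* Part (a) is the Sudakov–Fernique inequality; see Chatterjee (2005). Part (b) is the dual Sudakov inequality; see Ledoux and Talagrand (1991, §3.3). For (c), see Araki and Yamagami (1981). For (d), see Candès and Plan (2011). For (e), see Lemma 6 of Ge et al. (2017). ∎
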